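# Transfinite disintegration of multi-dimensional martingale optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** De March [6] disintegrates the martingale optimal transport problem on the irreducible components of De March & Touzi [7], and observes that the resulting pairs of marginals may be reducible again. We determine what happens when the disintegration is repeated. For every martingale transport the iteration stops at a countable ordinal, and it produces the coarsest decomposition of this transport into pieces with irreducible marginals. No better bound holds. In the plane, for any smooth cost which is non-degenerate at one point of the diagonal, every countable ordinal is the number of steps required by some unique optimizer. The same is true in dimension 3 for the costs $\pm|x-y|^p$, $p\neq2$. Moreover, all nonzero countable ordinals occur for a single pair in the plane whose first marginal has a smooth density, and for this pair the final decomposition is not a Borel function of the transport. In the opposite direction, one step suffices in the plane when the target does not charge lines, and in every dimension for finitely supported marginals with generic target atoms.

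## 1 Introduction

Martingale optimal transport computes the model-free price bounds of a derivative from the marginal laws of its underlying assets, see Beiglböck, Henry-Labordère & Penkner [2] and Galichon, Henry-Labordère & Touzi [8]. For probability measures $\mu\preceq\nu$ in convex order on $\mathbb R^d$, let $\mathcal M(\mu,\nu)$ be the set of laws of martingales $(X,Y)$ with these marginals. The problem is $\mathbf S_{\mu,\nu}(c):=\sup_{\mathbb P\in\mathcal M(\mu,\nu)}\mathbb P[c]$.

On the line, Beiglböck & Juillet [3] split $(\mu,\nu)$ into irreducible pairs which do not depend on the transport. This reduction underlies the duality theorem of Beiglböck, Nutz & Touzi [4]. In higher dimension, De March & Touzi [7] construct a partition into convex components $I(x)$ whose closures no martingale transport can leave, see also Obłój & Siorpaes [14]. De March [6, Theorem 3.5] then proves that

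$$\mathbf S_{\mu,\nu}(c)=\sup_{\mathbb P\in\mathcal M(\mu,\nu)}\int \mathbf S_{\mu_K,\nu_K^{\mathbb P}}(c)\,\eta(dK),\tag{1.1}$$

where $\eta$ is the law of $I(X)$, and $\mu_K,\nu_K^{\mathbb P}$ are the laws of $X$ and $Y$ under $\mathbb P$ given $I(X)=K$. Neighbouring components may share the mass of $\nu$ on their boundaries in several ways. Once $\mathbb P$ has fixed the shares, the pair $(\mu_K,\nu_K^{\mathbb P})$ may split further. This happens for the optimizer of Example 4.2 in [6], which needs a second disintegration.

We ask how many disintegrations are needed in general, and what remains at the end. To our knowledge this question has not been considered. We prove that the procedure stops at a countable ordinal, which we call the *depth* of $\mathbb P$, and that it ends with the maximal irreducible pieces of $\mathbb P$. Our main result is that optimal transports attain every countable depth. This holds for a fixed non-degenerate cost as the marginals vary, and for a fixed pair of marginals as the smooth cost varies. We also show that no Borel construction can replace the transfinite one.

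Pavings attached to a single transport appear in Ghoussoub, Kim & Lim [9] and in Backhoff-Veraguas, Beiglböck, Huesmann & Källblad [1]. These authors construct the *finest* invariant paving. The iteration studied here leads to the *coarsest* one with irreducible pieces, and the two may differ (Remark 4.4). The closest finite analogues are the recursively regular subdivisions of Jaume & Rote [12] and the hierarchical power diagrams of Whitmeyer [18]. Shared boundary mass is also the obstruction met by Wang [16] in moment persuasion. Our examples use two known devices: the exchange of mass between three collinear atoms from Example 4.2 in [6], and the detection of components by sequences of convex functions from [7, 14]. The overall picture resembles the Cantor–Bendixson analysis of a closed set.

Section 2 defines the iteration, and Section 3 states the results. Section 4 builds a family of examples and computes their components. Section 5 proves the main theorems, and Section 6 checks the conditions under which one step is enough.

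**Notation.** We write $\operatorname{cl}$, $\operatorname{ri}$ and $\operatorname{conv}$ for closure, relative interior and convex hull. The set $\mathcal K$ of nonempty relatively open convex subsets of $\mathbb R^d$ is a standard Borel space for the Effros structure of their closures. By [15, Corollary 6.5.2], for $K,K'\in\mathcal K$,

$$K\subset\operatorname{cl}K'\ \text{ and }\ K\cap K'\ne\emptyset\quad\Longrightarrow\quad K\subset K'.\tag{1.2}$$

The coordinates on $\mathbb R^d\times\mathbb R^d$ are $X$ and $Y$. The kernel of $\mathbb P$ given $X=x$ is $\mathbb P_x$, and

$$K_{\mathbb P}(x):=\operatorname{ri}\operatorname{conv}\operatorname{supp}\mathbb P_x .$$

This set is a Borel function of $\mathbb P_x$ and contains its barycenter. All measures have a finite first moment, and finite measures are tacitly normalized when a probability is required.

## 2 The iterated disintegration

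### 2.1 Preliminaries

We use the following result of De March & Touzi [7, Theorem 2.1].

**Theorem 2.1.** *Let $\mu\preceq\nu$. There are $\widehat{\mathbb P}\in\mathcal M(\mu,\nu)$ and an analytically measurable map $I=I_{\mu,\nu}:\mathbb R^d\to\mathcal K$, whose values partition $\mathbb R^d$ and satisfy $x\in I(x)$, such that*

$$K_{\mathbb P}\subset K_{\widehat{\mathbb P}}=I,\quad\mu\text{-a.s., for all }\mathbb P\in\mathcal M(\mu,\nu).$$

The values of $I$ are the *components*. A transport with $K_{\mathbb P}=I$ a.s. is called *maximal*. The pair $(\mu,\nu)$ is *irreducible* if $I$ is $\mu$-a.s. constant, and a martingale transport is called irreducible if its pair of marginals is. Notice that

$$K_{\mathbb P}=K\ \text{ a.s. for a fixed }K\quad\Longrightarrow\quad\mathbb P\text{ is irreducible with component }K,\tag{2.1}$$

because the second marginal is then carried by $\operatorname{cl}K$.

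### 2.2 Generations and depth

**Definition 2.2.** Let $\mathbb P\in\mathcal M(\mu,\nu)$. We define Borel maps $I_\alpha:\mathbb R^d\to\mathcal K$ by recursion on the countable ordinal $\alpha$. Set $Z_\alpha:=(I_\beta)_{\beta<\alpha}$. The *pieces of generation $\alpha$* are the martingale transports $\mathbb P^z:=\mathbb P[\,\cdot\,|Z_\alpha(X)=z]$. If $(\mu^z,\nu^z)$ are their marginals, we set

$$I_\alpha(x):=I_{\mu^z,\nu^z}(x),\qquad z=Z_\alpha(x).$$

The *depth* $\rho(\mathbb P)$ is the least $\alpha$ for which almost every piece of generation $\alpha$ is irreducible.

Lemma 5.1 provides a Borel version of $I_\alpha$, which is $\mu$-a.s. unique. Generation $0$ consists of $\mathbb P$ alone, and $I_0=I$. Generation $1$ gives the pairs in (1.1). The optimizer of Example 4.2 in [6] has depth $2$.

**Definition 2.3.** A transport $\mathbb P'\in\mathcal M(\mu,\nu)$ is *compatible* with $\mathbb P$ if $(K_{\mathbb P'}(X),Y)$ has the same law under $\mathbb P$ and under $\mathbb P'$.

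## 3 Main results

### 3.1 The terminal paving

**Theorem 3.1.** *Let $\mathbb P\in\mathcal M(\mu,\nu)$.*

(i) *The depth $\rho(\mathbb P)$ is a well-defined countable ordinal. We set $I^{\mathbb P}:=I_{\rho(\mathbb P)}$.*

(ii) *Outside a $\mu$-null set, $x\in I^{\mathbb P}(x)\subset I(x)$, and any two values of $I^{\mathbb P}$ are equal or disjoint. Almost every $\mathbb P[\,\cdot\,|I^{\mathbb P}(X)=K]$ is irreducible with component $K$.*

(iii) *Let $\mathbb P=\int\mathbb P^u\lambda(du)$ be any Borel mixture of irreducible martingale transports, with components $K^u$. Then $K^u\subset I^{\mathbb P}(X)$, $\mathbb P^u$-a.s., for $\lambda$-a.e. $u$.*

(iv) *Up to null sets, $I^{\mathbb P}$ is the largest of the maps $K_{\mathbb P'}$ with $\mathbb P'$ compatible with $\mathbb P$.*

The proof is in Subsection 5.2. We call $I^{\mathbb P}$ the *terminal paving* of $\mathbb P$.

**Remark 3.2.** Let $c\ge0$ be Borel, and define $\eta,\mu_K,\nu_K^{\mathbb P}$ with $I^{\mathbb P}$ in place of $I$. Measurable selection [5, Proposition 7.50] gives

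$$\mathbb P[c]\le\int\mathbf S_{\mu_K,\nu_K^{\mathbb P}}(c)\,\eta(dK)\le\mathbf S_{\mu,\nu}(c).$$

Hence (1.1) holds for the terminal paving, and all the pairs in it are then irreducible.

### 3.2 The depth of optimal transports

We first fix the cost.

**Theorem 3.3.** *Let $c:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be continuous, and $C^\infty$ near a point $(x_0,y_0)$ at which*

$$\partial_s\partial_t^2\,c(x_0+sv,\,y_0+tv)\big|_{s=t=0}\ne0\quad\text{for some }v\in\mathbb R^d.\tag{3.1}$$

*Assume that $d\ge2$ if $x_0=y_0$, and that $d\ge3$ otherwise. Then for every countable ordinal $\alpha$ there are compactly supported $\mu\preceq\nu$ such that $\mathbf S_{\mu,\nu}(c)$ has a unique optimizer, and this optimizer has depth $\alpha$.*

**Remark 3.4.** Condition (3.1) is the martingale Spence–Mirrlees condition of [11], required at one point and in one direction only. The theorem applies to $(y_1-x_1)^3$ for $d\ge2$. It applies to $\pm|x-y|^p$, $0<p\ne2$, for $d\ge3$, since the third derivative of $|\cdot|^p$ does not vanish identically.

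If $\mu$ consists of $n$ atoms, then $\rho\le n-1$, because each step splits at least one piece. Our construction attains this bound.

We next fix the marginals.

**Theorem 3.5.** *There are compactly supported $\mu\preceq\nu$ on $\mathbb R^2$, where $\mu$ has a $C^\infty$ density, with the following property. For every countable ordinal $\alpha\ge1$ there is a $C^\infty$ cost $c\geq 0$ such that all the optimizers of $\mathbf S_{\mu,\nu}(c)$ have depth $\alpha$.*

These two theorems are proved in Subsections 5.3 and 5.4.

### 3.3 Measurability of the terminal paving

Consider the probability that two independent starting points lie in the same terminal component:

$$\Phi(\mathbb P):=\mu\otimes\mu\big[\{(x,x'):I^{\mathbb P}(x)=I^{\mathbb P}(x')\}\big].$$

We give $\mathcal M(\mu,\nu)$ the weak topology.

**Theorem 3.6.** (i) *For all $\mu\preceq\nu$, the function $\Phi$ is upper semianalytic.*

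(ii) *The pair in Theorem 3.5 may be chosen so that $\Phi$ is not Borel. In particular, no Borel map $J:\mathcal M(\mu,\nu)\times\mathbb R^2\to\mathcal K$ satisfies $J(\mathbb P,\cdot)=I^{\mathbb P}$, $\mu$-a.s., for all $\mathbb P$.*

The proof is in Subsection 5.5.

### 3.4 When one step is enough

**Proposition 3.7.** *Maximal transports have depth at most $1$. Moreover, in each of the following cases the law of $(I(X),Y)$ does not depend on $\mathbb P\in\mathcal M(\mu,\nu)$, and every $\mathbb P$ has depth at most $1$:*

(i) *$d=1$;*

(ii) *$d=2$, and $\nu$ vanishes on every line;*

(iii) *$\mu$ and $\nu$ are finitely supported, and the coordinates of the atoms of $\nu$ are algebraically independent over $\mathbb Q$.*

Case (i) is due to [3]. The rest is proved in Section 6.

**Remark 3.8.** In the plane, (ii) weakens the absolute continuity assumed in [6, Remark 3.12]. Condition (iii) on $\nu$ holds almost surely for the empirical measure of a sample from a density. Since $(1-\varepsilon)\mathbb P+\varepsilon\widehat{\mathbb P}$ is maximal, the problems of Subsection 3.2 all have near-optimizers of depth at most $1$.

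## 4 Examples

### 4.1 Triangles along a parabola

For $r,s,t\in\mathbb R$ and $y\in\mathbb R^2$, let

$$V(r,s):=\Big(\frac{r+s}2,\,rs\Big),\qquad \ell_t(y):=t^2-2ty_1+y_2,\qquad\text{so that}\quad \ell_t(V(r,s))=(t-r)(t-s).\tag{4.1}$$

The map $V$ is symmetric and affine in each variable. The points $V(t,t)$ form a parabola, whose tangents are the lines $\{\ell_t=0\}$.

The gaps of the ternary Cantor set are ordered like $\mathbb Q$, and we index them increasingly by $q\in\mathbb Q$. Let $[a_q,b_q]=[t_q-h_q,t_q+h_q]$ be the middle third of the gap $q$. Then

$$h_q\le\tfrac1{18},\qquad |t_q-t_{q'}|\ge3\max(h_q,h_{q'})\quad\text{for }q\neq q'.\tag{4.2}$$

To each $q$ we attach an apex $A_q:=V(a_q,b_q)$, together with a wide base and a narrow base on the line $\{\ell_2=0\}$:

$$\sigma_q^1:=\delta_{V(a_q,2)}+\delta_{V(b_q,2)},\qquad \sigma_q^0:=\delta_{V(t_q-h_q/2,\,2)}+\delta_{V(t_q+h_q/2,\,2)}.$$

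The two bases have the same mass and barycenter. Enumerate $\mathbb Q=\{q_1,q_2,\dots\}$, put $M_n:=n+\max_{j\le n}4/h_{q_j}$, and choose weights $m_q>0$ with

$$\sum_qm_q\le1,\qquad M_n^{\,n}\sum_{j>n}m_{q_j}\longrightarrow0.\tag{4.3}$$

Fix three non-collinear points $o_1,o_2,o_3$ in $\{\ell_2<0\}$. For $W\subset\mathbb Q$, we define *blocks* indexed by $k\in\mathbb Q\cup\{\pm\infty\}$:

$$\nu_q^W:=m_q\big(\delta_{A_q}+\sigma_q^{\mathbf 1_W(q)}\big),$$

$$\nu_{+\infty}^W:=\sum_{t=2}^4\delta_{V(t,t)}+\sum_qm_q\,\delta_{V(b_q,b_q)},\qquad \nu_{-\infty}^W:=\sum_{i=1}^3\delta_{o_i}+\sum_qm_q\,\sigma_q^{1-\mathbf 1_W(q)}.$$

Thus $W$ is the set of wide triangles, and the block $-\infty$ collects the unused bases. The sum $\sum_k\nu_k^W$ does not depend on $W$. Neither do the mass and the barycenter $x_k$ of each block.

Let $C_k^W$ be the interior of $\operatorname{conv}\operatorname{supp}\nu_k^W$. Set $g_q:=-\ell_{b_q}$ and $g_{-\infty}:=-\ell_2$. By (4.1),

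$$g_k>0\ \text{ on }C_k^W,\qquad g_k<0\ \text{ on }C_{k'}^W,\qquad\text{for }k<k'.\tag{4.4}$$

In particular, the sets $C_k^W$ are pairwise disjoint.

**Lemma 4.1.** *There are closed discs $D_k\subset C_k^W$ centered at $x_k$ with the following property. Let $\mu_k$ be carried by $D_k$, let $\nu'\ge\frac12\nu_k^W$, and assume that both have the mass and barycenter of $\nu_k^W$. Then some element of $\mathcal M(\mu_k,\nu')$ has all its kernels equivalent to $\nu'$. The discs do not depend on $W$ and, for rational $k$, they do not depend on the weights.*

**Proof.** Let $p_1,p_2,p_3$ be the three atoms of $\nu_k^W$ if $k$ is rational, and its three atoms of mass one otherwise. Let $\beta_1,\beta_2,\beta_3$ be the associated barycentric coordinates, and let $m$ be the mass of the block. The signed measure

$$\frac{\nu'}m+\sum_{i=1}^3\big(\beta_i(x)-\beta_i(x_k)\big)\delta_{p_i}\tag{4.5}$$

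has mass $1$ and barycenter $x$, and its integral against $\mu_k(dx)$ is $\nu'$. It is a probability equivalent to $\nu'$ as soon as $m|\beta_i(x)-\beta_i(x_k)|<\frac12\nu_k^W[\{p_i\}]$ for all $i$. For each $k$ there are at most two triples to consider, and for rational $k$ the condition reads $|\beta_i(x)-\frac13|<\frac16$. A small disc therefore works. $\square$

From now on, $\mu_k$ is any measure as in Lemma 4.1. By (2.1), each pair $(\mu_k,\nu_k^W)$ is irreducible with component $C_k^W$.

### 4.2 The components of a union of blocks

Fix $W\subset\mathbb Q$. For $F\subset\mathbb Q$, let

$$\mu_F:=\sum_{k\in F\cup\{+\infty\}}\mu_k,\qquad\nu_F:=\sum_{k\in F\cup\{+\infty\}}\nu_k^W,\qquad F':=\{q\in F:\ q>w\text{ for some }w\in F\cap W\}.$$

By Lemma 4.1, we have $I_{\mu_F,\nu_F}\supset C_k^W$, $\mu_k$-a.s. Each block thus lies in a single component. The next result says that one disintegration removes the triangles up to the first wide one, and no others.

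**Proposition 4.2.** *The blocks indexed by $F'\cup\{+\infty\}$ lie in one component of $(\mu_F,\nu_F)$. Each block indexed by $F\setminus F'$ is alone in its component.*

**Proof.** *Step 1: a wide triangle joins all later blocks.* Let $w\in F\cap W$, and write $a=a_w$, $b=b_w$. Choose $\theta\in(0,1)$ with $b=\theta a+2(1-\theta)$. Since $V(\cdot,b)$ is affine, the measure

$$\tau:=\frac{m_w}2\Big(\theta\,\delta_{V(a,b)}+(1-\theta)\,\delta_{V(b,2)}-\delta_{V(b,b)}\Big)$$

vanishes on affine functions. Lemma 4.1 applies to both $\nu_w^W-\tau$ and $\nu_{+\infty}^W+\tau$. We obtain an element of $\mathcal M(\mu_F,\nu_F)$ whose kernels on $D_{+\infty}$ charge $V(b,b)$, $V(b,2)$ and $V(2,2)$. The component of the block $+\infty$ therefore contains the open triangle $T$ with these vertices.

For $r,s\in(b,2)$, expanding in each variable writes $V(r,s)$ as a convex combination of these three vertices with positive coefficients. Hence $A_q\in T$ for every $q>w$. It follows that $T$ meets $C_q^W$, so each block $q\in F$ with $q>w$ lies in the component of the block $+\infty$.

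*Step 2: convex functions with vanishing gap.* Let $B:=F\setminus F'$. Every element of $B$ precedes every element of $F'$, and only a greatest element of $B$ can belong to $W$. Put $B_n:=B\cap\{q_1,\dots,q_n\}$ and

$$f_n:=\max\Big(0,\ \max_{q\in B_n}\lambda_qg_q\Big),\qquad\lambda_q:=M_n^{\#\{q'\in B_n\,:\,q'>q\}}.$$

By (4.4), $f_n$ vanishes on the blocks indexed by $F'\cup\{+\infty\}$.

We claim that $f_n=\lambda_qg_q$ on $\operatorname{cl}C_q^W$ for $q\in B_n$. By (4.4), it suffices to prove $\lambda_qg_q\ge\lambda_{q'}g_{q'}$ at the three vertices, for $q'\in B_n$ with $q'>q$. At the apex, $g_q=0>g_{q'}$. Since $q$ is not the greatest element of $B$, its base is narrow. At the two base points we thus have $g_q\ge h_q/2$ and $g_{q'}\le2$. The claim follows from $\lambda_q\ge M_n\lambda_{q'}\ge4\lambda_{q'}/h_q$.

Only the blocks of $B\setminus B_n$ contribute to $(\nu_F-\mu_F)[f_n]$, and $0\le f_n\le2M_n^{\,n}$ on them. By (4.3),

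$$(\nu_F-\mu_F)[f_n]\le6M_n^{\,n}\sum_{j>n}m_{q_j}\longrightarrow0.$$

*Step 3: separation.* Let $\mathbb P'\in\mathcal M(\mu_F,\nu_F)$, $q\in B$, and $k\in F\cup\{+\infty\}$ with $k>q$. For large $n$ we have $q\in B_n$, and $f_n$ agrees on the block $k$ with an affine function $L_n\le f_n$, equal to $\lambda_kg_k$ or to $0$. On $\operatorname{supp}\nu_F$ we have $|L_n|\le C\lambda_q/M_n$, with $C$ independent of $n$. Since $\lambda_q\ge1$, this gives $f_n-L_n\ge(g_q-C/M_n)^+$. The martingale property on $D_k$ and Jensen's inequality on its complement yield

$$\mathbb P'\big[(g_q(Y)-C/M_n)^+\mathbf 1_{D_k}(X)\big]\le\mathbb P'\big[(f_n(Y)-f_n(X))\mathbf 1_{D_k}(X)\big]\le(\nu_F-\mu_F)[f_n].$$

Letting $n\to\infty$, we get $g_q(Y)\le0$ a.s. on $\{X\in D_k\}$. As $\mathbb P'$ is arbitrary, the component of the block $k$ lies in $\{g_q\le0\}$, and so misses $C_q^W$.

Each block of $B$ is thus separated from all later blocks. It is also separated from the earlier ones, since these belong to $B$. $\square$

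**Corollary 4.3.** *Let $\mathbb P=\sum_{k\in F\cup\{+\infty\}}\mathbb P_k$ with $\mathbb P_k\in\mathcal M(\mu_k,\nu_k^W)$. Set $F_0:=F$, $F_{\alpha+1}:=F_\alpha'$, and $F_\alpha:=\bigcap_{\beta<\alpha}F_\beta$ at limit ordinals. The pieces of generation $\alpha$ are*

$$\mathbb P_q\ \text{ for }q\in F\setminus F_\alpha,\qquad\text{and}\qquad\sum_{k\in F_\alpha\cup\{+\infty\}}\mathbb P_k .$$

*In particular, $\rho(\mathbb P)=\min\{\alpha:F_{\alpha+1}=F_\alpha\}$.*

**Proof.** We argue by induction. The successor step is Proposition 4.2. At a limit ordinal, the partition of the blocks is the common refinement of the earlier partitions. $\square$

**Remark 4.4.** For $F=W=\mathbb Q$ the pair $(\mu_F,\nu_F)$ is irreducible, so the terminal paving has one component. The disjoint sets $C_k^W$ form a strictly finer paving which $\mathbb P$ leaves invariant.

## 5 Proof of the main results

### 5.1 Pavings depending on a parameter

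**Lemma 5.1.** *Let $\lambda$ be a probability on a standard Borel space $U$. Let $(\mathbb P^u)_{u\in U}$ be a Borel family of martingale transports with marginals $(\mu^u,\nu^u)$, such that $\int\mathbb P^u[|Y|]\lambda(du)<\infty$. There are a Borel family $(\widehat{\mathbb P}^u)$, a Borel map $(u,x)\mapsto I^u(x)$, and a Borel set $G$ of full measure for $\lambda(du)\mu^u(dx)$, such that:*

(a) *for $\lambda$-a.e. $u$, $\widehat{\mathbb P}^u$ is maximal in $\mathcal M(\mu^u,\nu^u)$, and $I^u=I_{\mu^u,\nu^u}$, $\mu^u$-a.s.;*

(b) *for $(u,x),(u,x')\in G$, we have $x\in I^u(x)$, and the sets $I^u(x)$, $I^u(x')$ are equal or disjoint.*

**Proof.** We may assume that $U$ is a Borel subset of $[0,1]$. Consider $\tilde\mu:=\lambda(du)\mu^u(dx)$ and $\tilde\nu:=\lambda(du)\nu^u(dy)$ on $\mathbb R^{1+d}$. The first coordinate has the same second moment under both measures, so no martingale transport moves it. Hence $\mathcal M(\tilde\mu,\tilde\nu)$ consists of the measurable mixtures of elements of $\mathcal M(\mu^u,\nu^u)$, placed in the slices $\{u\}\times\mathbb R^d$.

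Apply Theorem 2.1 to $(\tilde\mu,\tilde\nu)$. Let $\widehat{\mathbb P}^u$ be the slices of a maximal transport, with a jointly Borel kernel, and set $I^u(x):=K_{\widehat{\mathbb P}^u}(x)$. On a Borel set $G$ of full measure, the component of $(u,x)$ is $\{u\}\times I^u(x)$. This proves (b).

The set of pairs $(u,\mathbb P')$ with $\mathbb P'\in\mathcal M(\mu^u,\nu^u)$ and $\mathbb P'[Y\notin\operatorname{cl}I^u(X)]>0$ is Borel. The Jankov–von Neumann theorem [5, Proposition 7.49] gives a universally measurable selection over its projection on $U$. Extend this selection by $\widehat{\mathbb P}^u$ outside the projection. The resulting mixture belongs to $\mathcal M(\tilde\mu,\tilde\nu)$, so by maximality the projection is $\lambda$-null. Together with (1.2), this proves (a). $\square$

### 5.2 The terminal paving

Fix $\mathbb P\in\mathcal M(\mu,\nu)$. Let $\mathcal M_\alpha$ be the set of $\mathbb P'\in\mathcal M(\mu,\nu)$ under which $(Z_\alpha(X),Y)$ has the same law as under $\mathbb P$. These sets decrease with $\alpha$. The conditional laws of $\mathbb P'\in\mathcal M_\alpha$ given $Z_\alpha(X)=z$ belong to $\mathcal M(\mu^z,\nu^z)$. Therefore

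$$K_{\mathbb P'}\subset I_\alpha,\quad\mu\text{-a.s., for all }\mathbb P'\in\mathcal M_\alpha.\tag{5.1}$$

Equality holds for the mixture $\widehat{\mathbb P}_\alpha\in\mathcal M_\alpha$ of the maximal transports $\widehat{\mathbb P}^z$ given by Lemma 5.1.

**Lemma 5.2.** *For each countable $\alpha$ there is a Borel set $G_\alpha$ of full $\mu$-measure such that, for $x,x'\in G_\alpha$ and $\beta\le\alpha$,*

$$x\in I_\alpha(x)\subset I_\beta(x),\qquad\text{and}\qquad I_\alpha(x)\cap I_\alpha(x')\ne\emptyset\ \Longrightarrow\ I_\beta(x)=I_\beta(x').$$

**Proof.** We argue by induction on $\alpha$. For $\beta<\alpha$ we have $\widehat{\mathbb P}_\alpha\in\mathcal M_\beta$, so $I_\alpha\subset I_\beta$ a.s. by (5.1). Choose $G_\alpha\subset\bigcap_{\beta<\alpha}G_\beta$ on which these countably many inclusions hold, and on which $(Z_\alpha(x),x)$ belongs to the set $G$ of Lemma 5.1.

If $I_\alpha(x)$ meets $I_\alpha(x')$, then $I_\beta(x)$ meets $I_\beta(x')$ for all $\beta<\alpha$. The induction hypothesis gives $Z_\alpha(x)=Z_\alpha(x')$, and Lemma 5.1 (b) gives $I_\alpha(x)=I_\alpha(x')$. $\square$

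**Proof of Theorem 3.1.** (i) Let $\mathcal H_\alpha\subset L^2(\mu)$ be the closed subspace of $\sigma(Z_\alpha)$-measurable functions. These subspaces increase with $\alpha$. If $\mathcal H_\alpha\ne\mathcal H_{\alpha+1}$ for every countable $\alpha$, we obtain an uncountable orthonormal family in the separable space $L^2(\mu)$. Hence $\mathcal H_\alpha=\mathcal H_{\alpha+1}$ for some countable $\alpha$. Then $I_\alpha$ is a.s. a function of $Z_\alpha$, which means that almost every piece of generation $\alpha$ is irreducible.

(ii) Write $\rho=\rho(\mathbb P)$. The first assertions follow from Lemma 5.2. By the same lemma, $Z_\rho$ is constant on the level sets of $I_\rho$ in $G_\rho$. By Blackwell's theorem it is a Borel function of $I_\rho$ there. Conversely, $I_\rho$ is a.s. a function of $Z_\rho$. Conditioning on $I_\rho$ therefore gives the pieces of generation $\rho$, which are irreducible with component $I_\rho$.

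(iii) We prove by induction that $K^u\subset I_\alpha$, $\mu^u$-a.s., for a.e. $u$. Assume this for all $\beta<\alpha$. By Lemma 5.2, $Z_\alpha$ is then $\mu^u$-a.s. constant for a.e. $u$. With $\widehat{\mathbb P}^u$ from Lemma 5.1, the pair $(Z_\alpha(X),Y)$ consequently has the same law under $\widehat{\mathbb P}^u$ and $\mathbb P^u$. Hence $\int\widehat{\mathbb P}^u\lambda(du)\in\mathcal M_\alpha$.

By (5.1), $Y\in\operatorname{cl}I_\alpha(X)$ holds $\widehat{\mathbb P}^u$-a.s. for a.e. $u$. Since $K_{\widehat{\mathbb P}^u}=K^u$, we get $K^u\subset\operatorname{cl}I_\alpha(x)$ for $\mu^u$-a.e. $x$. Both $K^u$ and $I_\alpha(x)$ contain $x$, and (1.2) completes the induction.

(iv) We have $K_{\widehat{\mathbb P}_\rho}=I^{\mathbb P}$, and this map is a.s. a function of $Z_\rho$. Thus $\widehat{\mathbb P}_\rho$ is compatible with $\mathbb P$.

Now let $\mathbb P'$ be compatible with $\mathbb P$. Conditionally on $K_{\mathbb P'}(X)=K$, the two transports have the same marginals. These are irreducible with component $K$, by (2.1) applied to the conditional law of $\mathbb P'$. Then (iii) gives $K_{\mathbb P'}\subset I^{\mathbb P}$ a.s. $\square$

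### 5.3 A fixed cost

**Proof of Theorem 3.3.** *Step 1: the transport.* Take $F\subset\mathbb Q$ of order type $\alpha$, take $W=\mathbb Q$, and let each $\mu_k$ be concentrated at $x_k$. Set

$$\mathbb P:=\sum_{k\in F\cup\{+\infty\}}\delta_{x_k}\otimes\nu_k^W.$$

Passing from a nonempty $F_\beta$ to $F_{\beta+1}$ removes exactly its least element. Hence $\rho(\mathbb P)=\alpha$ by Corollary 4.3. Injective affine maps preserve the depth. In Steps 2 to 4 we assume $x_0=y_0$, and show that a suitable affine image of $\mathbb P$ is the unique optimizer for its marginals.

*Step 2: reduction to a cubic cost.* Changing the sign of $v$ if needed, we assume that the derivative in (3.1) is negative. Choose $v'$ linearly independent of $v$, and let

$$T_\varepsilon(x):=x_0+\varepsilon x_1v+\varepsilon^4x_2v',\qquad x\in\mathbb R^2 .$$

Functions of $y$ alone, and functions which are affine in $y$, have a constant integral on $\mathcal M(\mu_F,\nu_F)$. Among the monomials of degree at most $3$ in $(x_1,y_1)$, only $x_1y_1^2$ is of neither type. We expand $c(T_\varepsilon x,T_\varepsilon y)$ in $\varepsilon$. Up to such functions and a positive factor, it equals $c_0+e$, where

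$$c_0(x,y):=\tfrac32(2-x_1)N(y),\qquad N(y):=4(y_1^2-y_2),$$

and where $e$ and each of its derivatives are $O(\varepsilon)$ on bounded sets. Subtracting a function of $y$, we also assume that $e(x_{+\infty},\cdot)=0$.

It suffices to find functions $H_k$, differing from $(c_0+e)(x_k,\cdot)$ by affine functions with uniformly bounded coefficients, such that

$$H_k(y)>H_{k'}(y)\quad\text{for every atom }y\text{ of }\nu_k^W\text{ and every }k'\ne k.\tag{5.2}$$

Indeed, up to an additive constant, the value of $\mathbb P'\in\mathcal M(\mu_F,\nu_F)$ is then $\sum_k\mathbb P'[H_k(Y)\mathbf 1_{X=x_k}]$. This is at most $\nu_F[\max_kH_k]$, with equality exactly for $\mathbb P'=\mathbb P$.

*Step 3: the dual functions.* Notice that $N(V(r,s))=(r-s)^2$. The first coordinate of $x_{+\infty}$ is at least $9/4$. Therefore $H_{+\infty}:=c_0(x_{+\infty},\cdot)$ is nonpositive at all points $V(r,s)$, and vanishes on the parabola.

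For $t\in[0,1]$, let $\xi(t):=\frac13V(t,t)+\frac23V(t,2)$. We have

$$A_q=V(t_q,t_q)-(0,h_q^2),\qquad x_q=\xi(t_q)-(0,h_q^2/3),\qquad c_0(x_q,\cdot)=(2-t_q)N.$$

The function $\Gamma_t:=(2-t)(N-\ell_t)$ satisfies

$$\begin{aligned}\Gamma_t(V(r,r))&=-(2-t)(t-r)^2,\\ \Gamma_t(A_q)&=(2-t)\big(5h_q^2-(t-t_q)^2\big),\\ \Gamma_t(V(r,2))&=(2-r)^3-(4-r-t)(t-r)^2.\end{aligned}\tag{5.3}$$

We now absorb the error $e$. Let $L_t$ be the affine function of $y_1$ such that $r\mapsto e(\xi(t),V(r,r))-L_t(V(r,r))$ has a double zero at $r=t$. Set

$$E_t:=e(\xi(t),\cdot)-L_t-\kappa(t)\ell_t,\qquad\kappa(r):=\frac1{r-2}\,\partial_t\big[e(\xi(t),\cdot)-L_t\big](V(r,2))\Big|_{t=r}.$$

By (4.1), this choice gives $\partial_tE_t(V(r,2))=0$ at $t=r$. The map $(t,y)\mapsto E_t(y)$ and its derivatives are $O(\varepsilon)$. Taylor's formula then yields, uniformly in $t$ and $r$,

$$\begin{aligned}E_t(V(r,r))&=O(\varepsilon)(t-r)^2,&&r\in[0,4],\\ E_t(V(r,2))&=E_r(V(r,2))+O(\varepsilon)(t-r)^2,&&r\in[0,1].\end{aligned}\tag{5.4}$$

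The first estimate also gives $E_t(A_q)=O(\varepsilon)\big((t-t_q)^2+h_q^2\big)$. Finally, define

$$H_q:=(c_0+e)(x_q,\cdot)-L_{t_q}-\big(2-t_q+\kappa(t_q)\big)\ell_{t_q}=\Gamma_{t_q}+E_{t_q}+O(\varepsilon h_q^2).$$

*Step 4: proof of (5.2).* Let $q\ne q'$ and $\Delta:=|t_q-t_{q'}|$, so that $h_q,h_{q'}\le\Delta/3$ by (4.2). We use (5.3) and (5.4), whose constants do not depend on $q$ or $q'$.

* At an atom $V(r,r)$ of $\nu_{+\infty}^W$, we have $|t_q-r|\ge h_q$. Hence
$$H_{+\infty}-H_q\ge(1-O(\varepsilon))(t_q-r)^2 .$$
* At the apex $A_q$, we have $H_{+\infty}\le0$, and
$$H_q\ge(5-O(\varepsilon))h_q^2,\qquad H_{q'}\le-\big(\tfrac49-O(\varepsilon)\big)\Delta^2 .$$
* At a base point $V(t_q\pm h_q,2)$, we have $H_{+\infty}\le0$ and $H_q\ge1-4h_q^2-O(\varepsilon)$. Moreover,
$$H_q-H_{q'}\ge2(\Delta-h_q)^2-4h_q^2-O(\varepsilon)\Delta^2\ge\big(\tfrac49-O(\varepsilon)\big)\Delta^2 .$$

Thus (5.2) holds for small $\varepsilon$.

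*Step 5: the case $x_0\ne y_0$.* By continuity we may assume that $v$ is not parallel to $x_0-y_0$. Since $d\ge3$, there is a plane $\Pi$ through $y_0$ which contains the direction $v$ and misses $p:=2x_0-y_0$. On $\Pi\times\Pi$, the cost $\tilde c(x,y):=c(\frac{x+p}2,y)$ satisfies (3.1) at $(y_0,y_0)$. Let $(\mu,\nu)$ be the pair on $\Pi$ obtained above for $\tilde c$.

Let $\bar\mu$ be the image of $\mu$ under $x\mapsto\frac{x+p}2$, and let $\bar\nu:=\frac12(\nu+\delta_p)$. Every martingale kernel from $\bar\mu$ to $\bar\nu$ gives mass $\frac12$ to $p$. The formula

$$\bar{\mathbb P}'_{(x+p)/2}=\tfrac12(\mathbb P'_x+\delta_p)$$

therefore defines a bijection from $\mathcal M(\mu,\nu)$ onto $\mathcal M(\bar\mu,\bar\nu)$, and $\bar{\mathbb P}'[c]=\frac12\mathbb P'[\tilde c]+\text{const}$. Each component $K$ is replaced by $\operatorname{ri}\operatorname{conv}(K\cup\{p\})$, which determines $K$. The same holds for the pieces of every generation, so the depth is preserved. $\square$

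### 5.4 A fixed pair of marginals

**Proof of Theorem 3.5.** *Step 1: the pair.* Let each $\mu_k$ have a smooth density supported in $D_k$ and radial about $x_k$. The discs $D_q$ do not depend on the weights. We may therefore let the weights decrease so fast that, in addition to (4.3), the sum of these densities converges in $C^\infty$. Summing over all the blocks, set

$$\mu:=\sum_k\mu_k,\qquad\nu:=\sum_k\nu_k^W,\qquad\mathcal M^W:=\Big\{\sum_k\mathbb P_k:\ \mathbb P_k\in\mathcal M(\mu_k,\nu_k^W)\Big\}.$$

The pair $(\mu,\nu)$ does not depend on $W$, and $\emptyset\ne\mathcal M^W\subset\mathcal M(\mu,\nu)$.

By (4.4), the convex function $g_{-\infty}^+$ is affine on each block, so $(\nu-\mu)[g_{-\infty}^+]=0$. As in Step 3 of Proposition 4.2, this separates the block $-\infty$ from all the others. The other blocks lie in a single component, by Proposition 4.2 with $F=W=\mathbb Q$. We may now apply Corollary 4.3 with $F_0=\mathbb Q$ to the second piece of generation $1$:

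$$\rho(\mathbb P)=1+\min\{\beta:F_{\beta+1}=F_\beta\},\qquad\mathbb P\in\mathcal M^W.\tag{5.5}$$

*Step 2: the choice of $W$.* The set $W=\mathbb Q$ gives depth $1$. Now let $W=\{w_\beta:\beta<\gamma\}$ be well ordered and enumerated increasingly. For $\beta\le\gamma$,

$$F_\beta=\{q\in\mathbb Q:\ q>w_{\beta'}\text{ for all }\beta'<\beta\}.$$

These sets decrease strictly, and $F_{\gamma+1}=\emptyset$. By (5.5), the depth is $1+\gamma+1$ if $W$ is bounded above, and $1+\gamma$ otherwise. Every countable ordinal embeds in a bounded subset of $\mathbb Q$, and every countable limit ordinal embeds cofinally. Hence every countable $\alpha\ge1$ is obtained.

*Step 3: the cost.* Let $\Sigma$ be the closure of $\bigcup_kD_k\times\operatorname{supp}\nu_k^W$. Choose a smooth $c:\mathbb R^4\to[0,1]$ with $\{c=1\}=\Sigma$. The optimizers are the martingale transports carried by $\Sigma$, and they include $\mathcal M^W$.

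Conversely, the discs $D_k$ lie in the disjoint open sets $C_k^W$. An optimizer therefore sends $\mu_k$ to a measure carried by $\operatorname{supp}\nu_k^W$. For rational $k$, this measure equals $\nu_k^W$, since it is determined by its mass and barycenter. The two remaining blocks have disjoint supports, so the same conclusion holds for $k=\pm\infty$. The set of optimizers is thus $\mathcal M^W$. $\square$

### 5.5 Measurability

**Proof of Theorem 3.6.** (i) The kernel $\mathbb P'_x$ may be chosen jointly Borel in $(\mathbb P',x)$ by [5, Proposition 7.27]. Then compatibility is a Borel relation, and

$$\Psi(\mathbb P'):=\mu\otimes\mu\big[\{(x,x'):K_{\mathbb P'}(x)=K_{\mathbb P'}(x')\}\big]$$

is a Borel function. By Theorem 3.1 (ii) and (iv), $\Phi(\mathbb P)$ is the maximum of $\Psi(\mathbb P')$ over all $\mathbb P'$ compatible with $\mathbb P$. Each set $\{\Phi>a\}$ is therefore the projection of a Borel set.

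(ii) Let $\mathbb P^W\in\mathcal M^W$ be defined by the kernels (4.5) with $\nu'=\nu_k^W$. Since $\sum_qm_q<\infty$, the map $W\mapsto\mathbb P^W$ is continuous on $\{0,1\}^{\mathbb Q}$.

If $W$ is well ordered, the sets $F_\beta$ are eventually empty, by Step 2 above. Each block is then a terminal piece, and $\Phi(\mathbb P^W)=\sum_k\mu[D_k]^2$. Otherwise $W$ contains the range $S$ of a strictly decreasing sequence. Since $S'=S$, induction gives $S\subset F_\beta$ for all $\beta$. These blocks are never separated, so $\Phi(\mathbb P^W)>\sum_k\mu[D_k]^2$.

By the theorem of Lusin and Sierpiński, the well-ordered subsets of $\mathbb Q$ do not form a Borel subset of $\{0,1\}^{\mathbb Q}$, see [13, Section 27]. Hence $\Phi$ is not Borel. A Borel map $J$ as in the statement would make $\Phi$ Borel, by Fubini's theorem. $\square$

## 6 Verification of the conditions for depth one

By (2.1), the pieces of generation $1$ of a maximal transport are irreducible. The same holds for any $\mathbb P$ under which $(I(X),Y)$ has the same law as under $\widehat{\mathbb P}$, since the pieces then have the same marginals. To prove Proposition 3.7, it remains to show that this law is unique in cases (ii) and (iii).

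### 6.1 Targets which do not charge lines

Let $d=2$. We call a one-dimensional component *touched* if it meets the closure of another component.

**Lemma 6.1.** *There are at most countably many touched components.*

**Proof.** Let $y\in K\cap\operatorname{cl}K'$, where $K$ is one-dimensional and $K'\neq K$. Then $K'$ contains a half-open segment $(y,y']$, which is transversal to $K$. Up to exchanging the coordinates, $K$ contains the graph of an affine function over an interval $[s,t]$ with rational ends, where $s<y_1<t$. We shorten the segment so that $s<y_1'<t$, and assume by symmetry that $y'$ lies above $K$.

Consider another one-dimensional component which contains a graph over $[s,t]$ and lies above $K$. It cannot meet $(y,y']$, since it would then equal $K'$ and contain $y$. It therefore passes above the open triangle spanned by $y'$ and the graph in $K$. For fixed $s$ and $t$, these triangles are thus pairwise disjoint, so there are countably many of them. $\square$

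**Proof of Proposition 3.7 (ii).** By Lemma 6.1, the union of the touched components is $\nu$-null. Since $Y\in\operatorname{cl}I(X)$ a.s., the events $\{\dim I(Y)=1\}$ and $\{\dim I(X)=1,\ Y\in I(X)\}$ agree a.s. under every $\mathbb P$. On this event $(I(X),Y)=(I(Y),Y)$, whose law is determined by $\nu$.

Let $\mathbb P,\mathbb P'\in\mathcal M(\mu,\nu)$. For $\eta$-a.e. one-dimensional $K$, the difference $\nu_K^{\mathbb P}-\nu_K^{\mathbb P'}$ is then carried by the endpoints of $K$. It vanishes on affine functions, so it is zero. The difference is also zero when $K$ is a point.

It follows that $\nu_2:=\mathbb P[\dim I(X)=2,\ Y\in\cdot\,]$ does not depend on $\mathbb P$. There are countably many two-dimensional components, and the closures of any two of them meet inside a line. Hence $\mathbb P[I(X)=K,\ Y\in\cdot\,]$ is the restriction of $\nu_2$ to $\operatorname{cl}K$ for each such $K$. $\square$

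### 6.2 Generic atoms

We use the following theorem of Whiteley [17]. Let $S\subset\mathbb R^d$ be a finite set with algebraically independent coordinates, and let $\mathcal F$ be a finite index set. Consider real unknowns $(\psi(y))_{y\in S}$ and unknown affine functions $(L_K)_{K\in\mathcal F}$. For $E\subset\mathcal F\times S$, the linear forms $\psi(y)-L_K(y)$, $(K,y)\in E$, are independent if and only if

$$|E'|\le s(E')+(d+1)\big(f(E')-1\big)\quad\text{for all nonempty }E'\subset E.\tag{6.1}$$

Here $s(E')$ and $f(E')$ count the points and the indices which appear in $E'$.

**Proof of Proposition 3.7 (iii).** We apply the strict complementarity theorem [10] to the linear program with feasible set $\mathcal M(\mu,\nu)$ and zero objective. It gives a function $\psi$ on $S:=\operatorname{supp}\nu$, and affine functions $L_x\le\psi$ for the atoms $x$ of $\mu$, such that $S_x:=\{y\in S:\psi(y)=L_x(y)\}$ is the support of $\widehat{\mathbb P}_x$ for a transport $\widehat{\mathbb P}$ of largest support. In particular, $\operatorname{cl}I(x)=\operatorname{conv}S_x$.

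If $I(x)=I(x')=K$, then $L_x\ge L_{x'}$ on $\operatorname{conv}S_x=\operatorname{cl}K$, and conversely. Hence $S_K:=S_x$ depends only on $K$. So does $L_K:=L_x$ when $\dim K=d$. Different $d$-dimensional components have different functions $L_K$, since $L_K$ determines $S_K$.

Let $E:=\{(K,y):\dim K=d,\ y\in S_K\}$. We claim that the associated forms are independent. Otherwise, take a minimal dependent $E'\subset E$. It violates (6.1) and has rank $|E'|-1$. The space of solutions of the corresponding equations, in the unknowns they involve, thus has dimension at most $d+1$. It therefore consists of the solutions in which all the affine functions coincide. Applied to $(\psi,(L_K))$, this forces $f(E')=1$. But then $|E'|=s(E')$, and (6.1) holds for $E'$. This contradiction proves the claim.

For $\mathbb P,\mathbb P'\in\mathcal M(\mu,\nu)$, set $\zeta_K:=(\mathbb P-\mathbb P')[I(X)=K,\ Y\in\cdot\,]$. Each $\zeta_K$ is carried by $S_K$ and vanishes on affine functions, and $\sum_K\zeta_K=0$. If $\dim K<d$, then $S_K$ is affinely independent by genericity, so $\zeta_K=0$. The remaining numbers $\zeta_K[\{y\}]$ are the coefficients of a linear relation among the forms indexed by $E$. By the claim, they all vanish. $\square$

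## References

[1] J. Backhoff-Veraguas, M. Beiglböck, M. Huesmann and S. Källblad. Martingale Benamou–Brenier: a probabilistic perspective. *Ann. Probab.* 48, 2020.

[2] M. Beiglböck, P. Henry-Labordère and F. Penkner. Model-independent bounds for option prices: a mass transport approach. *Finance Stoch.* 17, 2013.

[3] M. Beiglböck and N. Juillet. On a problem of optimal transport under marginal martingale constraints. *Ann. Probab.* 44, 2016.

[4] M. Beiglböck, M. Nutz and N. Touzi. Complete duality for martingale optimal transport on the line. *Ann. Probab.* 45, 2017.

[5] D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete Time Case.* Academic Press, 1978.

[6] H. De March. Quasi-sure duality for multi-dimensional martingale optimal transport. arXiv:1805.01757, 2018.

[7] H. De March and N. Touzi. Irreducible convex paving for decomposition of multidimensional martingale transport plans. *Ann. Probab.* 47, 2019.

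[8] A. Galichon, P. Henry-Labordère and N. Touzi. A stochastic control approach to no-arbitrage bounds given marginals, with an application to lookback options. *Ann. Appl. Probab.* 24, 2014.

[9] N. Ghoussoub, Y.-H. Kim and T. Lim. Structure of optimal martingale transport plans in general dimensions. *Ann. Probab.* 47, 2019.

[10] A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems.* Princeton University Press, 1956.

[11] P. Henry-Labordère and N. Touzi. An explicit martingale version of the one-dimensional Brenier theorem. *Finance Stoch.* 20, 2016.

[12] R. Jaume and G. Rote. Recursively-regular subdivisions and applications. *J. Comput. Geom.* 7, 2016.

[13] A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[14] J. Obłój and P. Siorpaes. Structure of martingale transports in finite dimensions. arXiv:1702.08433, 2017.

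[15] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[16] X. Wang. Convex order and moment persuasion. arXiv:2609.13696, 2026.

[17] W. Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete Comput. Geom.* 4, 1989.

[18] M. Whitmeyer. Bins. arXiv:2609.27888, 2026.
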